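\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{The null distribution of the decision tree-based overlap estimator for any number of splits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For samples of equal size, the decision tree-based overlap estimator with $q$ split points is equivalent to the Kolmogorov--Smirnov statistic if $q=1$ and to the Kuiper statistic if $q=2$.
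Its null distribution is determined here for every $q$.
An exact formula is proved for all sample sizes, along with explicit limit laws for fixed $q$ and a normal limit, including the local power, for growing $q$.
An asymptotically sharp distribution-free confidence bound for the overlap follows.
\end{abstract}

\section{Introduction}\label{sec:intro}
The overlap coefficient (OVL) of two distributions is the area shared by their densities.
Johno and Nakamoto \cite{JN} estimated it from the best split of the real line at $q$ points, and proved consistency when $q$ is the number of points at which the densities cross.
To turn this estimate into a test, or to know how much of it is produced by superfluous splits, one needs its distribution when the two densities coincide.

For $q=1,2$ this distribution is classical \cite{GK,Kuiper}; see \cite{DJK} for recent algorithms.
Komaba, Johno, and Nakamoto \cite{KJN1} named the resulting test the OVL-$q$ and gave a generating function for $q=2$ with equal sample sizes.
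For $q\ge3$ their method enumerates all arrangements of the labels, and they asked for a fast exact method or an asymptotic distribution.
They later described the limit in terms of a Brownian bridge \cite{KJN2}.
To our knowledge, no formula for the exact or the limiting distribution has been published for any $q\ge3$.
Essentially the same statistic appears as the generalized Kuiper metric \cite{DK} and the $\mathcal A_k$ distance \cite{DKN}.

Here we solve both problems for all $q$.
The main step is an identity that expresses the distribution function of the statistic through two counts attached to a walk between reflecting barriers.
The walk is closed up on a cylinder when $q$ is even and on a M\"obius band when $q$ is odd.

Several ingredients are known in other forms.
Charging a price for each split is the cost-complexity pruning of \cite{BFOS}.
The penalized optimum is a cyclic version of the truncated variation, whose dual description and central limit theorem are found in \cite{LM}, and the underlying renewal structure goes back to \cite{NP}.
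For even $q$ our reflected walk is the carrier of the periodic box-ball system, whose states with prescribed soliton lengths are counted in \cite{KTT,YYT}.
Scaling limits of the longest solitons are studied in \cite{LLP}, and the law of a single ranked bar in the barcode of Brownian motion in \cite{Perez}.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:anal} establishes the identity.
The main theorems are stated in Section~\ref{sec:numer} and illustrated in Section~\ref{sec:exam}.
Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}
Let $(X_1,Y_1),\ldots,(X_N,Y_N)$ be i.i.d.\ in $\R\times\{1,2\}$, where class $j$ has probability $\pi_j$ and density $f_j$.
The overlap is $\rho=\int\min\{\pi_1f_1,\pi_2f_2\}\,dx$.
Throughout, $q$ is a positive integer.
The estimator of \cite{JN} with $q$ split points is
\[
\wh\rho_{q,N}=\frac1N\min_{v_1\le\cdots\le v_q}\ \sum_{k=1}^{q+1}\min_j\#\{i\mid v_{k-1}<X_i\le v_k,\ Y_i=j\},
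\]
where $v_0=-\infty$ and $v_{q+1}=\infty$.
Let $N_1,N_2$ be the class sizes.
The OVL-$q$ statistic $\rho_{q,N_1,N_2}$ of \cite{KJN1} is defined in the same way, except that the counts of class $j$ are divided by $N_j$ instead of $N$.

\begin{definition}
For $w\in\Z^N$, put $S_i=w_1+\cdots+w_i$, and let $V_q(w)$ be the maximum of $\langle\sigma,w\rangle=\sum_i\sigma_iw_i$ over all $\sigma\in\{\pm1\}^N$ with at most $q$ sign changes.
For a function $f$ on $[0,1]$, put
\[
V_q(f)=\sup_{0=t_0\le\cdots\le t_{q+1}=1}\ \sum_{k=1}^{q+1}|f(t_k)-f(t_{k-1})|.
\]
Thus $V_q(w)$ is the value of this functional on the path $(S_i)$.
\end{definition}

Let $\eps_i=1$ if the $i$th smallest observation is in class $1$, and $\eps_i=-1$ otherwise.
We call $\eps\in\{\pm1\}^N$ a \emph{word}.
Since $2\min\{a,b\}=a+b-|a-b|$, we have
\begin{equation}\label{rhoV}
\wh\rho_{q,N}=\frac12-\frac{V_q(\eps)}{2N},\qquad
\rho_{q,N_1,N_2}=1-\frac{V_q(w)}{2N_1N_2},
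\end{equation}
where $w_i=N_2$ if $\eps_i=1$ and $w_i=-N_1$ otherwise.
In particular, $\rho_{q,N_1,N_2}=2\wh\rho_{q,N}$ if $N_1=N_2$.

\begin{definition}
We consider two forms of the null hypothesis.
\begin{itemize}
\item[(U)] $f_1=f_2$ and $\pi_1=\pi_2$. Then $\eps$ is uniform on all words.
\item[(C$_\delta$)] $f_1=f_2$, and we condition on $N_1-N_2=\delta$. Then $\eps$ is uniform on the words with sum $\delta$.
\end{itemize}
\end{definition}

Let $W$ be a standard Brownian motion and $b$ a standard Brownian bridge on $[0,1]$, and put $D_q=V_q(b)/2$.
Then $D_1=\max|b|$ and $D_2=\max b-\min b$ have the Kolmogorov and Kuiper distributions.
The functional $V_q$ is Lipschitz in the uniform norm.
Hence Donsker's theorem shows that, for fixed $q$, $V_q(\eps)/\sqrt N$ converges in law to $V_q(W)$ under (U) and to $V_q(b)$ under (C$_0$).
Likewise, if $f_1=f_2$, then $\sqrt{N_1N_2/N}\,(1-\rho_{q,N_1,N_2})$ converges in law to $D_q$ as $N_1,N_2\to\infty$.

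\section{Analytical framework}\label{sec:anal}
This section is deterministic.
Fix $w\in\Z^N$ and put $\kappa=(-1)^q$.

\begin{definition}
For $\sigma\in\{\pm1\}^t$ with $t\ge1$, put $\sigma_{t+1}=\kappa\sigma_1$.
We regard $(i,i+1)$, $1\le i\le t$, as the edges of a cycle, and call such an edge a \emph{change} if $\sigma_i\ne\sigma_{i+1}$.
The number of changes is denoted by $\nu(\sigma)$.
\end{definition}

The number $\nu(\sigma)$ has the parity of $q$, and it exceeds the ordinary number of sign changes by at most one.
Therefore $V_q(w)=\max\{\langle\sigma,w\rangle\mid\nu(\sigma)\le q\}$.

\begin{definition}
Let $c\ge0$.
An \emph{orbit} of width $c$ is a sequence $Z_0,\ldots,Z_N$ in $[-c/2,c/2]$ such that $Z_i$ is the point of this interval nearest to $Z_{i-1}+w_i$.
Put $p_i=Z_{i-1}+w_i-Z_i$.
The nonzero $p_i$ are called \emph{pushes}.
The orbit is \emph{closed} if $Z_N=\kappa Z_0$.
For an integer $c$, we write $\Lambda_c=\{-c/2,-c/2+1,\ldots,c/2\}$.
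\end{definition}

\begin{lemma}\label{orbit}
A closed orbit exists, and $(p_i)$ is the same for all closed orbits.
If there is a push, then the closed orbit is unique, and it lies in $\Lambda_c$ when $c$ is an integer.
\end{lemma}
\begin{proof}
The continuous map $Z_0\mapsto\kappa Z_N$ has a fixed point.
For two orbits, $Z_i-Z_i'$ does not change sign and its modulus does not increase.
If both are closed, the difference is therefore constant, and the $p_i$ agree.
A push puts both orbits at the same endpoint, so they coincide.
If $c$ is an integer, the orbit stays in $\Lambda_c$ after that push, and hence $Z_0=\kappa Z_N\in\Lambda_c$.
\end{proof}

For a closed orbit, let $e$ be the sequence of signs of the pushes, and define
\[
T(c)=\sum_{i=1}^N|p_i|,\qquad R(c)=\nu(e),\qquad L(c)=T(c)+qc,
\]
with $R(c)=0$ if there is no push.
We call $\sigma\in\{\pm1\}^N$ \emph{optimal at $c$} if $\langle\sigma,w\rangle-c\nu(\sigma)=T(c)$.

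\begin{proposition}\label{dual}
We have $T(c)=\max\{0,\max_\sigma[\langle\sigma,w\rangle-c\nu(\sigma)]\}$.
If $T(c)>0$, then $R(c)$ is the least value of $\nu$ on the optimal sequences.
In particular, $T$ is convex and piecewise linear, and $R(c)=-T'(c+)$.
\end{proposition}
\begin{proof}
Since $\sigma_1Z_0=\sigma_{N+1}Z_N$, summation by parts gives
\begin{equation}\label{parts}
\langle\sigma,w\rangle=\sum_{i=1}^N\sigma_ip_i+\sum_{i=1}^N(\sigma_i-\sigma_{i+1})Z_i\le T(c)+c\nu(\sigma).
\end{equation}
This settles the case $T(c)=0$, so suppose $T(c)>0$.
Equality in \eqref{parts} forces $\sigma$ to agree in sign with every push, and hence $\nu(\sigma)\ge R(c)$.
Extend $p$ by $p_{i+N}=\kappa p_i$, and let $\sigma_i^*$ be the sign of the first nonzero $p_j$ with $j\ge i$.
Then $\nu(\sigma^*)=R(c)$.
If $(i,i+1)$ is a change of $\sigma^*$, then $p_i\ne0$, so that $Z_i=\sigma_i^*c/2$.
Thus $\sigma^*$ gives equality in \eqref{parts}.
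\end{proof}

When $\kappa=-1$, the same summation by parts with $S_i-S_N/2$ in place of $Z_i$ gives
\begin{equation}\label{V1}
\langle\sigma,w\rangle=\sum_{i:\,\sigma_i\ne\sigma_{i+1}}\sigma_i(2S_i-S_N)\le\nu(\sigma)V_1(w).
\end{equation}
In this case $R(c)=0$, $T(c)=0$, and $V_1(w)\le c$ are equivalent.

\begin{proposition}\label{minL}
For every integer $c\ge0$, $L(c+1)-L(c)=q-R(c)$.
Furthermore,
\[
V_q(w)=\min_{c=0,1,2,\ldots}L(c).
\]
\end{proposition}
\begin{proof}
Let $c>0$ be a breakpoint of $T$.
We claim that every $r\equiv q\pmod2$ with $R(c)\le r\le-T'(c-)$ equals $\nu(\sigma)$ for some $\sigma$ optimal at $c$.

By Proposition~\ref{dual}, the largest such $r$ is attained, say by $\sigma'$, and so is the smallest if $T(c)>0$.
Suppose $T(c)=0$.
If $\kappa=1$, a constant sequence with $\langle\sigma,w\rangle\ge0$ is optimal.
If $\kappa=-1$, then \eqref{V1} applied to $\sigma'$ gives $V_1(w)\ge c$, so some sequence with $\nu=1$ is optimal.
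Thus the smallest $r$ is always attained, say by $\sigma$.

If $\nu(\sigma)<\nu(\sigma')$, then $\sigma'\ne-\sigma$, so the indices where they differ form a proper subset of the cycle.
Exchange the two sequences on one maximal arc of this subset.
Each of the two edges bounding the arc is a change of exactly one of the sequences, both before and after the exchange, and no other edge is affected.
Hence $\sigma+\sigma'$ and $\nu(\sigma)+\nu(\sigma')$ are preserved, both new sequences are optimal, and $\nu(\sigma)$ moves by $0$ or $\pm2$.
Treating the arcs one at a time turns $\sigma$ into $\sigma'$, which proves the claim.

It follows that at a breakpoint either two optimal sequences have values of $\nu$ differing by $2$, or $\kappa=-1$ and $c=V_1(w)$.
In the former case $2c$ is the inner product of $w$ with a vector in $(2\Z)^N$.
So all breakpoints are integers, which gives the first assertion.

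By \eqref{parts}, $V_q(w)\le L(c)$ for all $c$.
Take the least $c\ge0$ with $R(c)\le q$.
If $c=0$, then $w=0$ or $\sigma^*$ shows that $V_q(w)\ge T(0)=L(0)$.
Otherwise $c$ is a breakpoint, and the claim provides an optimal $\sigma$ with $\nu(\sigma)=q$.
Then $V_q(w)\ge\langle\sigma,w\rangle=L(c)$.
\end{proof}

\begin{corollary}\label{euler}
For every integer $v\ge0$,
\begin{equation}\label{right}
\1\{V_q(w)\le v\}=\sum_{c=0}^\infty\1\{L(c)\le v<L(c)+q-R(c)\}.
\end{equation}
If $v<\sum_i|w_i|$, then also
\begin{equation}\label{left}
\1\{V_q(w)\le v\}=\sum_{c=0}^\infty\1\{L(c)+q-R(c)\le v<L(c)\}.
\end{equation}
\end{corollary}
\begin{proof}
By convexity, the integers $c\ge0$ with $L(c)\le v$ form a finite interval.
It is nonempty exactly when $V_q(w)\le v$.
The sum in \eqref{right} counts its right endpoint.
If $v<L(0)=\sum_i|w_i|$, the sum in \eqref{left} counts the integer preceding its left endpoint.
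\end{proof}

Each term in these sums involves only one width $c$.
The law of $V_q$ is therefore determined by the laws of the pairs $(T(c),R(c))$, and the dependence between different widths is not needed.

\section{Numerical framework}\label{sec:numer}
We now state the main results.
Their proofs are given in the appendices.

\begin{definition}\label{defG}
Let $Q_0=Q_1=1$ and $Q_{i+2}=Q_{i+1}-x^2Q_i$.
For an integer $c\ge0$, put
\[
a_i=x^{i+1}Q_{c-i}/Q_{c+1}\quad(0\le i\le c),\qquad A=a_0,\qquad B=a_c.
\]
Let $K(u,k)=\binom{u-1}{k-1}$ for integers $u\ge k\ge1$, $K(0,0)=1$, and $K(u,k)=0$ otherwise.
For integers $t\ge r\ge1$, define
\[
G_{c,t,r}=\frac2t\binom tr\,x\frac{d}{dx}\left(A^{t-r}B^r\right).
\]
If $r=2k$, put $t_\pm=(t\pm\delta)/2$ and
\[
G^\delta_{c,t,r}=\frac1kK(t_+,k)K(t_-,k)\,x\frac{d}{dx}\left(A^{t-r}B^r\right).
\]
If $r=2k+1$, put $t_\pm=[t\pm(\delta-c+2i)]/2$ and
\begin{align*}
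G^\delta_{c,t,r}=\frac{A^{t-r}B^r}{x}\sum_{i=0}^c\Big\{&\frac{a_ia_{c-i}}{B}\big[K(t_+,k+1)K(t_-,k)+K(t_+,k)K(t_-,k+1)\big]\\
&+\frac{a_i^2+a_{c-i}^2}{A}K(t_+,k+1)K(t_-,k+1)\Big\}.
\end{align*}
We write $[x^N]$ for the coefficient of $x^N$ in a power series.
\end{definition}

\begin{theorem}\label{exact}
For all $q,N\ge1$ and all integers $0\le v<N$,
\[
\#\{\eps\in\{\pm1\}^N\mid V_q(\eps)\le v\}
=\sum_{c=0}^N\ \sum_{\substack{q<r\le N\\ r\equiv q\ (\mathrm{mod}\ 2)}}\ \sum_{t=\max\{r,\,v-qc+1\}}^{v-qc+r-q}[x^N]\,G_{c,t,r}.
\]
The number of such words with sum $\delta$ is given by the same formula with $G^\delta_{c,t,r}$ in place of $G_{c,t,r}$.
\end{theorem}

By \eqref{rhoV}, this is the exact law of $\wh\rho_{q,N}$ under (U) and under every (C$_\delta$).
It is also the law of the OVL-$q$ statistic for $N_1=N_2$.
The remaining case of the problem in \cite{KJN1} is covered by the next theorem.

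\begin{theorem}\label{poly}
For arbitrary $N_1,N_2,q\ge1$, the null distribution of $\rho_{q,N_1,N_2}$ can be computed exactly in time bounded by a polynomial in $N$ that does not depend on $q$.
\end{theorem}

We turn to the limit laws.

\begin{definition}
For $j\in\{1,2\}$ with $j\le q$, let $\xi_1,\ldots,\xi_q$ be independent processes in $\R^2$, of which the first $j$ are standard Brownian bridges and the others are standard Brownian motions.
Put
\[
\gamma_j=\frac12\sum_{i=1}^q\|\xi_i(1)\|^2,\qquad \Theta_j=\sum_{i=1}^q\int_0^1\|\xi_i(s)\|^2\,ds.
\]
Thus $\gamma_j$ has the gamma distribution with shape $q-j$, and $\gamma_j=0$ if $q=j$.
\end{definition}

\begin{theorem}\label{limit}
\textup{(a)} For every $q$, $V_q(W)$ has the same law as $(q+\gamma_1)/\sqrt{\Theta_1}$.

\textup{(b)} For even $q$ and every bounded measurable $g$,
\[
\E\,g(V_q(b))=\frac{\Gamma((q-1)/2)}{\sqrt2\,\Gamma(q/2)}\ \E\left[\sqrt{\Theta_2}\ g\left(\frac{q+\gamma_2}{\sqrt{\Theta_2}}\right)\right].
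\]
In particular, $\E D_q=\sqrt2\,\Gamma((q+1)/2)/\Gamma(q/2)$, which is the mean of the chi distribution with $q$ degrees of freedom.
\end{theorem}

The optimization over $q$ split points is thus replaced by a ratio formed from two sums of independent variables.
The case $q=2$ of (b) is the known identity connecting the Kuiper distribution with the Riemann zeta function; see \cite{BPY}.

\begin{definition}\label{defJ}
For $\lambda,c>0$, put
\[
\beta=\frac{\lambda}{\sinh\lambda c},\qquad \chi=\lambda\coth\lambda c,\qquad \alpha(z)=\frac{\sinh\lambda(c/2+z)}{\sinh\lambda c}.
\]
For $u>0$ and $k=0,1,\ldots$, put $m=\min\{u,c/2\}$ and
\begin{align*}
J_k(c,u)=\frac{2\beta^{2k}e^{-2u\chi}}{(k!)^2}\bigg\{&\frac{\partial}{\partial u}\int_{-m}^m(u^2-z^2)^k\alpha(z)\alpha(-z)\,dz\\
&+\beta\int_{-m}^m(u^2-z^2)^k\left[\alpha(z)^2+\alpha(-z)^2\right]dz\bigg\}.
\end{align*}
\end{definition}

\begin{theorem}\label{odd}
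Let $q=2l+1$.
For all $\lambda,y>0$,
\[
\int_0^\infty\frac{e^{-\lambda^2s/2}}{\sqrt{2\pi s}}\,\PP\left(D_q\le\frac{y}{\sqrt s}\right)ds
=\frac{\tanh(\lambda y/q)}{\lambda}+\sum_{k=0}^{l-1}(l-k)\int_0^{2y/q}J_k\left(c,y-\frac{qc}2\right)dc.
\]
\end{theorem}

Inverting this Laplace transform at $s=1$ gives the distribution function of $D_q$.
For $q=1$ the sum is empty, and Kolmogorov's distribution is recovered.

When the number of crossover points is unknown, it is natural to let $q$ grow with $N$.
Put
\[
\mu_{q,N}=\min_{c=0,1,2,\ldots}\left\{\frac N{c+1}+qc\right\}.
\]

\begin{theorem}\label{clt}
Suppose $q\to\infty$ and $q/N\to0$.
Let $X$ have a continuous distribution function $F$, let $\psi$ be a fixed function of bounded variation on $[0,1]$, and suppose
\[
\PP(Y=1\mid X)-\PP(Y=2\mid X)=q^{1/4}N^{-1/2}\psi(F(X)).
\]
Then $(V_q(\eps)-\mu_{q,N})/\sqrt N$ converges in law to the normal distribution with mean $\frac13\int_0^1\psi^2$ and variance $\frac13$.
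Under \textup{(C$_0$)} the same holds with mean $0$.
\end{theorem}

\begin{remark}
The case $\psi=0$ is (U).
We have $\mu_{q,N}=2\sqrt{qN}-q+O(q^{3/2}N^{-1/2})$.
Hence, if $q\to\infty$ and $q=o(N^{2/3})$, then under (U) or (C$_0$) the estimator $\wh\rho_{q,N}$ is asymptotically normal with mean $\frac12(1-\sqrt{q/N})^2$ and variance $1/(12N)$.
Under the alternative in the theorem, the statistic moves by $3^{-1/2}\int\psi^2$ standard deviations, which gives the asymptotic power of the test at every level.
\end{remark}

Finally, the null distribution governs the worst case among all distributions.

\begin{corollary}\label{conf}
For fixed $q$ and $y>0$,
\[
\lim_{N\to\infty}\ \sup_{\pi_1,f_1,f_2}\PP\left(\rho>\wh\rho_{q,N}+\frac{y}{2\sqrt N}\right)=\PP\left(\frac{q+\gamma_1}{\sqrt{\Theta_1}}>y\right).
\]
\end{corollary}

\begin{remark}\label{twosided}
This upper confidence bound requires no knowledge of the crossover points.
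If $\pi_1f_1-\pi_2f_2$ changes sign at most $q$ times, then $N\wh\rho_{q,N}$ is at most the number of errors of the Bayes rule, which is binomial with parameters $N$ and $\rho$.
An upper bound on the number of crossover points is therefore enough for a two-sided confidence interval.
\end{remark}

\section{Numerical examples}\label{sec:exam}
The following two examples can be checked by hand.

First, let $N_1=N_2=5$, $q=3$, and $v=6$ in Theorem~\ref{exact}.
The terms with $c=0$ count the $90$ words with at least seven runs.
The only other nonzero term is $[x^{10}]G^0_{1,5,5}=2$, which counts the word ${+}{-}{-}{+}{+}{-}{-}{+}{+}{-}$ and its negative.
So $92$ of the $252$ words have $V_3\le6$.
The other values of $v$ give the whole null distribution:
\[
\begin{array}{c|cccc}
\rho_{3,5,5}&0&0.2&0.4&0.6\\ \hline
\text{number of words}&42&118&82&10
\end{array}
\]

Second, let $q=4$.
Theorem~\ref{limit} gives $\E D_4=3\sqrt{2\pi}/4\simeq1.880$.
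Using $\Theta_2^{-1/2}=\sqrt{2/\pi}\int_0^\infty e^{-\lambda^2\Theta_2/2}\,d\lambda$ and \eqref{levy} below, we also obtain
\[
\E D_4^2=\frac18\int_0^\infty\frac{16\lambda^2+16\lambda\tanh\lambda+6\tanh^2\lambda}{\sinh^2\lambda\,\cosh^2\lambda}\,d\lambda=\frac{5\pi^2}{12}-\frac12.
\]
The variance of $D_4$ is thus about $0.0780$.
It lies between the Kuiper variance $\pi^2/6-\pi/2\simeq0.0741$ and the value $1/12$ that Theorem~\ref{clt} gives for large $q$.

\section{Conclusion}\label{sec:concl}
We have determined the null distribution of the decision tree-based overlap estimator for any number of splits, both exactly and in the limit.
The following questions remain.
\begin{enumerate}
\item For odd $q\ge3$, the law of $D_q$ is given by an explicit transform. We have not found a representation as simple as those in Theorem~\ref{limit}.
\item The algorithm in Theorem~\ref{poly} has a high polynomial degree, and we have not tried to optimize or implement it.
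\item The lower confidence limit in Remark~\ref{twosided} needs an upper bound on the number of crossover points. We have not addressed the estimation of this number.
\end{enumerate}

\appendix
\section{Additional proofs: exact distributions}\label{appA}
Fix an integer $c\ge0$.
For a word and an orbit in $\Lambda_c$, every push is $\pm1$, so $T(c)$ is the length of $e$.
In generating functions, a word of length $N$ has weight $x^N$.

Start an orbit in $\Lambda_c$ at distance $i$ from the lower endpoint.
Consider the words whose only push occurs at the last letter and is negative.
Their generating function is $a_i$, because both are determined by
\begin{equation}\label{rec}
a_i=x(a_{i-1}+a_{i+1})\quad(0\le i\le c),\qquad a_{-1}=1,\quad a_{c+1}=0.
\end{equation}
The same holds for the upper endpoint and a positive push.
By reversal, the paths without a push that lead from an endpoint to the point at distance $i$ from it have generating function $a_i/x$.

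By Lemma~\ref{orbit}, a word with $T(c)>0$ has exactly one closed orbit, and it lies in $\Lambda_c$.
Cut the word after each push.
For given $Z_0$ and $e\in\{\pm1\}^t$, the generating function of these words is
\begin{equation}\label{cut}
x^{-1}a_ia_{i'}A^{t-1-r'}B^{r'}.
\end{equation}
Here $r'$ is the ordinary number of sign changes of $e$, $i=|Z_0-e_1c/2|$, and $i'=|\kappa Z_0-e_tc/2|$.
The sum of each such word is
\begin{equation}\label{sum}
e_1+\cdots+e_t+(\kappa-1)Z_0.
\end{equation}

\begin{lemma}\label{rot}
Let $\mathcal E\subset\{e\in\{\pm1\}^t\mid\nu(e)=r\}$ be invariant under $e\mapsto(e_2,\ldots,e_t,\kappa e_1)$.
The words with $e\in\mathcal E$ have generating function
\[
\frac{\#\mathcal E}{t}\,x\frac d{dx}\left(A^{t-r}B^r\right).
\]
\end{lemma}
\begin{proof}
Let $M$ be the adjacency matrix of the path on $\{0,\ldots,c\}$, and let $H=(x^{-1}I-M)^{-1}$.
By \eqref{rec} and symmetry, $a_i=H_{0i}$ and $a_{c-i}=H_{ic}$.
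Since $H'=x^{-2}H^2$, we have
\[
x^{-1}\sum_ia_i^2=xA',\qquad x^{-1}\sum_ia_ia_{c-i}=xB'.
\]
In \eqref{cut}, $i'=c-i$ if the closing edge $(t,t+1)$ is a change of $e$, and $i'=i$ otherwise.
The sum over $Z_0$ is therefore $xB'A^{t-r}B^{r-1}$ in the first case and $xA'A^{t-r-1}B^r$ in the second.
By invariance, the first case occurs for a fraction $r/t$ of $\mathcal E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{exact}]
By \eqref{left}, it suffices to show that, for $r\equiv q\pmod 2$, $G_{c,t,r}$ counts the words with $(T(c),R(c))=(t,r)$, and $G^\delta_{c,t,r}$ counts those among them with sum $\delta$.

A sequence $e$ is determined by $e_1$ and its set of changes.
So there are $2\binom tr$ sequences with $\nu(e)=r$, and Lemma~\ref{rot} gives $G_{c,t,r}$.

Note that $K(u,k)$ is the number of ways to write $u$ as an ordered sum of $k$ positive integers.
Let $r=2k$.
By \eqref{sum}, the word has sum $\delta$ exactly when $e$ has $t_+$ positive and $t_-$ negative entries.
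There are $tK(t_+,k)K(t_-,k)$ such sequences with one of the $k$ positive cyclic runs marked.
Dividing by $k$ and applying Lemma~\ref{rot} gives $G^\delta_{c,t,r}$.

Let $r=2k+1$ and $Z_0=i-c/2$.
By \eqref{sum}, $e$ must again have $t_+$ positive and $t_-$ negative entries, with $t_\pm$ as in Definition~\ref{defG}.
If $e_1=e_t$, then $r'=2k$, and $e$ has $k+1$ runs of one sign and $k$ of the other.
The end factors in \eqref{cut} are then $a_ia_{c-i}$.
If $e_1\ne e_t$, then $r'=2k+1$, and $e$ has $k+1$ runs of each sign.
The end factors are then $a_i^2$ or $a_{c-i}^2$, according to the sign of $e_1$.
Summing \eqref{cut} gives $G^\delta_{c,t,r}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{poly}]
We may assume $q\le N$.
Apply \eqref{left} to the vector $w$ in \eqref{rhoV}, for which $V_q(w)\le\sum_i|w_i|=2N_1N_2$.
A nonzero term has $R(c)>q$, and hence $T(c)>0$ and $c<2N_1N_2$.
By Lemma~\ref{orbit}, it suffices to count, for each such $c$, the pairs $(Z_0,w)$ with $Z_0\in\Lambda_c$ whose orbit is closed, according to the values of $T(c)>0$ and $R(c)$.

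Read $w$ from left to right, and record $Z_0$, the current $Z_i$, the number of positive entries used, the total size of the pushes, the signs of the first and the latest push, and the number of sign changes among the pushes.
This record can be updated from the next entry alone, and its final value determines the required quantities.
It takes polynomially many values, and all counts are at most $2^N$.
Dynamic programming therefore runs in polynomial time.
\end{proof}

\section{Additional proofs: a fixed number of splits}\label{appB}
Fix $\lambda>0$, put $x=1/(2\cosh\lambda h)$, and let $h\downarrow0$.
Let $g$ be bounded and continuous, or the indicator of $(-\infty,2y]$ with $y>0$.
Then
\begin{align}
h^2\sum_{N\ge1}x^N\sum_{\eps\in\{\pm1\}^N}g(hV_q(\eps))&\to\int_0^\infty e^{-\lambda^2s/2}\,\E\,g(\sqrt s\,V_q(W))\,ds,\label{limU}\\
h\sum_{N\ge1}x^N\sum_{\eps:\,S_N=0}g(hV_q(\eps))&\to\int_0^\infty\frac{e^{-\lambda^2s/2}}{\sqrt{2\pi s}}\,\E\,g(\sqrt s\,V_q(b))\,ds.\label{limC}
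\end{align}
Indeed, these are Riemann sums in $s=Nh^2$.
We have $(\cosh\lambda h)^{-N}\to e^{-\lambda^2s/2}$, and $2^{-N}\binom N{N/2}\sim2h/\sqrt{2\pi s}$ for even $N$.
The averages of $g$ converge for almost every $s$ by Donsker's theorem.
A multiple of $(1+s^{-1/2})e^{-\lambda^2s/4}$ dominates.

The solution of \eqref{rec} is now
\begin{equation}\label{sinh}
a_i=\frac{\sinh((c+1-i)\lambda h)}{\sinh((c+2)\lambda h)},\qquad A=\cosh\lambda h-\sinh\lambda h\,\coth((c+2)\lambda h).
\end{equation}
Take integers $c_h,t_h$ with $hc_h\to c>0$ and $ht_h\to t\ge0$.
At width $c_h$ we have $B/h\to\beta$ and $A^{t_h}\to e^{-t\chi}$, with $\beta,\chi$ as in Definition~\ref{defJ}.
The convergence is uniform in a complex neighborhood of $\lambda$, so it may be differentiated.
Since $x\,d/dx=-h^{-1}\coth(\lambda h)\,\partial_\lambda$,
\begin{equation}\label{Plim}
h^{2-q}\,x\frac d{dx}\left(A^{t_h-q}B^q\right)\to P(c,t):=-\frac1\lambda\frac{\partial}{\partial\lambda}\left(\beta^qe^{-t\chi}\right).
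\end{equation}

We also use L\'evy's formula \cite[Chapter XI]{RY}.
It states that a planar Brownian motion $\xi$ satisfies
\[
\E\left[e^{-\frac{\lambda^2}2\int_0^1\|\xi\|^2}\,\middle|\,\xi(1)=z\right]=\frac{\lambda}{\sinh\lambda}\,e^{-\frac{\|z\|^2}{2}(\lambda\coth\lambda-1)}.
\]
Consequently,
\begin{equation}\label{levy}
\E\left[e^{-\lambda^2c^2\Theta_j/2}\,\middle|\,\gamma_j\right]=(c\beta)^qe^{-\gamma_j(c\chi-1)},
\end{equation}
and differentiation in $\lambda$ gives
\begin{equation}\label{Plevy}
P(c,c\gamma_j)=c^{2-q}e^{-\gamma_j}\,\E\left[\Theta_je^{-\lambda^2c^2\Theta_j/2}\,\middle|\,\gamma_j\right].
\end{equation}

If $R(c)=q$, the changes of $e$ cut its cycle into $q$ arcs.
We call the integer $c$ \emph{critical} for the word if $R(c)=q$ and at least one of these arcs consists of a single entry.

\begin{lemma}\label{critical}
A word has at most one critical $c$, and for this $c$ we have $V_q(\eps)=T(c)+qc$.
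\end{lemma}
\begin{proof}
If $R(c)=q$, then $L(c+1)=L(c)$, so $V_q(\eps)=L(c)$ by convexity.
Since $R$ is nonincreasing, it remains to show that $R(c+1)<q$ when $c$ is critical.
If $q=1$, then $T(c)=1$ and $T(c+1)=0$.

Let $q\ge2$.
The sequence $\sigma^*$ in the proof of Proposition~\ref{dual} is also optimal at $c+1$, because $T(c+1)=T(c)-q$.
One of the arcs between consecutive changes of $\sigma^*$ contains a single push.
Along this arc the orbit crosses the interval and is pushed once, so the arc contributes $c+1$ to $\langle\sigma^*,\eps\rangle$.
Reversing the sign of $\sigma^*$ on it lowers the inner product by $2(c+1)$ and $\nu$ by $2$.
The new sequence is optimal at $c+1$, and hence $R(c+1)\le q-2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{limit}]
Let $g$ be continuous with $0\le g\le1$.
We bound the sums in \eqref{limU} and \eqref{limC} from below by counting critical widths, and then show that no mass is lost.

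(a) Suppose $q\ge2$.
There are $2tK(t-q,q-1)$ sequences $e\in\{\pm1\}^t$ with $\nu(e)=q$ and exactly one arc of length one.
(Choose the position and the sign of that entry, and then the other $q-1$ lengths, each at least $2$.)
By Lemmas~\ref{rot} and~\ref{critical}, the left side of \eqref{limU} is at least
\[
h^2\sum_{c,t}2K(t-q,q-1)\,x\frac d{dx}\left(A^{t-q}B^q\right)g(h(t+qc)).
\]
All terms are nonnegative.
By Fatou's lemma and \eqref{Plim}, the right side of \eqref{limU} is at least
\[
\int_0^\infty\!\!\int_0^\infty\frac{2t^{q-2}}{(q-2)!}P(c,t)g(t+qc)\,dt\,dc
=\int_0^\infty2c\,\E\left[\Theta_1e^{-\lambda^2c^2\Theta_1/2}g(c(q+\gamma_1))\right]dc,
\]
where we put $t=c\gamma_1$ and used \eqref{Plevy}.
For $q=1$, the two sequences with $t=1$ give the lower bound $\int2P(c,0)g(c)\,dc$, which equals the same last expression.
Substituting $s=c^2\Theta_1$, we obtain
\[
\int_0^\infty e^{-\lambda^2s/2}\,\E\,g(\sqrt s\,V_q(W))\,ds\ge\int_0^\infty e^{-\lambda^2s/2}\,\E\,g\left(\sqrt s\,\frac{q+\gamma_1}{\sqrt{\Theta_1}}\right)ds.
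\]
The same holds for $1-g$, and the two sides agree for $g=1$.
Hence equality holds, for every $\lambda>0$.
Both expectations are continuous in $s$, so they agree at $s=1$ by the uniqueness of Laplace transforms.

(b) Let $q=2k$ and
\[
b_k=4^{1-k}\binom{2k-2}{k-1}=\frac{\Gamma(k-1/2)}{\sqrt\pi\,\Gamma(k)}.
\]
By \eqref{sum}, the word has sum zero exactly when $e$ does.
For $k\ge2$ and $t=2u$, there are $2tK(u-k,k-1)K(u-k,k)$ sequences $e$ with sum zero, $\nu(e)=q$, and exactly one arc of length one.
We argue as in (a), noting that $t$ now runs over even integers.
The right side of \eqref{limC} is at least
\[
\int_0^\infty\!\!\int_0^\infty\frac{(t/2)^{q-3}}{(k-2)!\,(k-1)!}P(c,t)g(t+qc)\,dt\,dc
=b_k\int_0^\infty\E\left[\Theta_2e^{-\lambda^2c^2\Theta_2/2}g(c(q+\gamma_2))\right]dc.
\]
For $k=1$, the two sequences with $t=2$ give $\int P(c,0)g(2c)\,dc$, which again equals the last expression.
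With $s=c^2\Theta_2$ this expression becomes
\begin{equation}\label{lowerC}
\int_0^\infty\frac{e^{-\lambda^2s/2}}{\sqrt{2\pi s}}\ b_k\sqrt{\frac\pi2}\ \E\left[\sqrt{\Theta_2}\,g\left(\sqrt s\,\frac{q+\gamma_2}{\sqrt{\Theta_2}}\right)\right]ds.
\end{equation}

It remains to check the total mass.
By \eqref{levy}, $\E e^{-\lambda^2\Theta_2/2}=(\lambda/\sinh\lambda)^2\cosh^{2-2k}\lambda$.
Since $\sqrt{\pi s/2}=\int_0^\infty(1-e^{-\lambda^2s/2})\lambda^{-2}\,d\lambda$,
\[
\sqrt{\frac\pi2}\ \E\sqrt{\Theta_2}=I_k:=\int_0^\infty\left(\frac1{\lambda^2}-\frac1{\sinh^2\lambda\,\cosh^{2k-2}\lambda}\right)d\lambda.
\]
Here $I_1=1$ and
\[
I_{k+1}-I_k=\int_0^\infty\frac{d\lambda}{\cosh^{2k}\lambda}=\frac{\sqrt\pi\,\Gamma(k)}{2\Gamma(k+1/2)}=\frac1{b_{k+1}}-\frac1{b_k}.
\]
Thus $I_k=1/b_k$, and \eqref{lowerC} equals the right side of \eqref{limC} when $g=1$.
We conclude as in (a).
The formula for $\E D_q$ follows by monotone convergence from $\E(q+\gamma_2)=2q-2$.
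\end{proof}

\begin{proof}[Proof of Theorem~\ref{odd}]
In \eqref{limC}, take $g$ to be the indicator of $(-\infty,2y]$, so that the limit is the left side of the theorem.
Insert \eqref{right} with $v=\lfloor2y/h\rfloor$.
Only terms with $R(c)<q$ contribute.

If $R(c)=0$, then $T(c)=0$, and the condition in \eqref{right} means $c=\lfloor v/q\rfloor$.
By \eqref{V1}, these terms count the words with $2\max_i|S_i|\le\lfloor v/q\rfloor$.
Their contribution tends to
\[
\int_0^\infty\frac{e^{-\lambda^2s/2}}{\sqrt{2\pi s}}\,\PP\left(\sqrt s\max|b|\le\frac yq\right)ds=\frac{\tanh(\lambda y/q)}\lambda,
\]
since the integral is the resolvent density at $(0,0)$ of Brownian motion killed at $\pm y/q$.

The terms with $R(c)=r=2k+1<q$ contribute
\begin{equation}\label{riem}
h\sum_{0\le c\le v/q}\ \sum_{\substack{t\ge r\\ v-qc-2(l-k)<t\le v-qc}}G^0_{c,t,r}.
\end{equation}
Here $G^0_{c,t,r}=0$ unless $t\equiv c\pmod2$, and $l-k$ of any $2(l-k)$ consecutive integers have this parity.
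Suppose $hc_h\to c>0$ and $ht_h\to2u>0$, with $t_h\equiv c_h\pmod2$ and $2u\ne c$.
We claim that
\[
G^0_{c_h,t_h,r}\to J_k(c,u).
\]
In Definition~\ref{defG}, put $z=h(i-c_h/2)$.
Then $ht_\pm=u\pm z+o(1)$, and \eqref{sinh} gives $a_{c_h-i}=\alpha(z)+o(1)$ and $a_i=\alpha(-z)+o(1)$, uniformly in $i$.
Also $1/x\to2$, $B\sim h\beta$, and $A^{t_h}\to e^{-2u\chi}$.
For $|z|<u$ we have
\begin{align*}
h^{2k}K(t_+,k+1)K(t_-,k+1)&\to\frac{(u^2-z^2)^k}{(k!)^2},\\
h^{2k-1}\big[K(t_+,k+1)K(t_-,k)+K(t_+,k)K(t_-,k+1)\big]&\to\frac{\partial}{\partial u}\frac{(u^2-z^2)^k}{(k!)^2}\quad(k\ge1).
\end{align*}
These quantities are bounded, and they eventually vanish for $|z|>u$.
So the sum over $i$ is a Riemann sum for the integrals defining $J_k$.
For $k=0$, the bracket is instead the indicator of $t_+=0$ or $t_-=0$.
It selects two values of $i$ if $u<c/2$ and none if $u>c/2$.
This produces $2\alpha(u)\alpha(-u)\1\{u<c/2\}$, which is the derivative term of $J_0$.
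The claim follows.

By \eqref{sinh}, $a_i\le1$, $B\le1/(c+2)$, and $x\le A\le1-1/(c+2)$.
Together with $K(u,j)\le u^{j-1}$ for $u,j\ge1$, this bounds $G^0_{c,t,r}$ by a constant times $(1+\tau^{2k})e^{-\tau}$, where $\tau=t/(c+2)$.
The terms of \eqref{riem} are thus uniformly bounded.
By dominated convergence, \eqref{riem} tends to $(l-k)\int_0^{2y/q}J_k(c,y-qc/2)\,dc$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{conf}]
Put $\tilde Y=3-2Y\in\{\pm1\}$, and let $\sigma$ range over the functions $\R\to\{\pm1\}$ with at most $q$ sign changes.
Since $\E[\sigma(X)\tilde Y]\le1-2\rho$, \eqref{rhoV} gives
\[
2\sqrt N(\rho-\wh\rho_{q,N})\le\sup_\sigma\frac1{\sqrt N}\sum_{i=1}^N\left(\sigma(X_i)\tilde Y_i-\E[\sigma(X)\tilde Y]\right).
\]
The functions $\sigma(X)\tilde Y$ form a bounded VC class.
Their empirical process therefore converges to its Gaussian limit $\mathbb G$ in the bounded Lipschitz metric, uniformly over all distributions \cite[Section 2.8]{VW}.

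Let $\zeta$ be an independent standard normal variable.
The process $\mathbb G(\sigma)+\zeta\,\E[\sigma(X)\tilde Y]$ has covariance $\E[\sigma(X)\sigma'(X)]$, so its supremum has the law of $V_q(W)$.
Anderson's inequality \cite{And} states that a shift cannot increase the probability of a symmetric convex set under a centered Gaussian law.
Hence $\PP(\sup\mathbb G>y')\le\PP(V_q(W)>y')$ for all $y'$.
The law of $V_q(W)$ is continuous by Theorem~\ref{limit}, so the upper bound follows.
It is attained under (U), where $2\sqrt N(\rho-\wh\rho_{q,N})=V_q(\eps)/\sqrt N$.
\end{proof}

\section{Additional proofs: a growing number of splits}\label{appC}
This section proves Theorem~\ref{clt}.
Let $c_*$ attain the minimum in $\mu_{q,N}$, so that $c_*\sim\sqrt{N/q}\to\infty$.
We consider integers $c\in[c_*/2,2c_*]$ and write $\ell=c+1$, so that $\ell=o(\sqrt N)$.
Constants $C$ may depend on $\psi$ only.

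\begin{lemma}\label{TR}
In either setting of Theorem~\ref{clt},
\begin{equation}\label{Rbound}
\E\left|R(c)-\frac N{\ell(\ell+1)}\right|\le C\sqrt q,
\end{equation}
and $(L(c_*)-\mu_{q,N})/\sqrt N$ has the normal limit stated there.
\end{lemma}
\begin{proof}
The closed orbit $Z$ depends on the whole word, so we compare it with the orbit $Z'$ started at $-c/2$.
Let $T'$ be the number of pushes of $Z'$.
Put $d_i=-1$ if its latest push up to time $i$ is positive, and $d_i=1$ otherwise.
Let $R'$ be the number of sign changes of $d_0,\ldots,d_N$.
The gap $Z_i-Z_i'\ge0$ decreases by $p_i-p_i'\ge0$ at step $i$, so $|T(c)-T'|\le c$.
Before the orbits meet, $Z$ has only positive pushes and $Z'$ only negative ones, and afterwards their pushes agree.
So $|R(c)-R'|\le C$.

Put $f(z)=2z/\ell$.
Squaring $Z_{i-1}'+\eps_i=Z_i'+p_i'$ and summing over $i$ gives
\begin{equation}\label{Tid}
T(c)=\frac N\ell+\sum_{i=1}^Nf(Z_{i-1}')\eps_i+O(\ell).
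\end{equation}
Put $y_i=c/2+d_iZ_i'\in\{0,\ldots,c\}$ and $\phi_i=y_i(y_i+1)$.
Checking each possible step shows that
\begin{equation}\label{phiid}
\phi_i-\phi_{i-1}=1+(2y_{i-1}+1)d_{i-1}\eps_i-\ell(\ell+1)\1\{d_i\ne d_{i-1}\}.
\end{equation}
Since $(2y_i+1)d_i=\ell[d_i+f(Z_i')]$, summation gives
\begin{equation}\label{Rid}
R(c)=\frac N{\ell(\ell+1)}+\frac1{\ell+1}\sum_{i=1}^N\left[d_{i-1}+f(Z_{i-1}')\right]\eps_i+O(1).
\end{equation}

(I) Consider the i.i.d.\ setting, and condition on $X_1,\ldots,X_N$.
Put $a=q^{1/4}N^{-1/2}$, so that $a\ell\to0$ and $a^2\ell N\le C\sqrt N$.
The $\eps_i$ are independent with means $\eta_i=a\psi(F(X_{N:i}))$, where $X_{N:i}$ are the order statistics.

We shall use adapted sequences $E_i$ of the form
\begin{equation}\label{poisson}
E_{i-1}=H_{i-1}\eps_i-(U_i-U_{i-1}),\qquad|H_i|\le C\ell,\quad|U_i|\le C\ell^2,
\end{equation}
with $H$ adapted.
By \eqref{phiid}, $E_i=d_i$ has this form, with $H_i=-(2y_i+1)$ and $U_i=d_i[\ell(\ell+1)/2-\phi_i]$.
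So does $E_i=g(Z_i')-\bar g$, for any function $g$ on $\Lambda_c$ with $|g|\le C$ and average $\bar g$.
To see this, solve
\[
u(z+1)-2u(z)+u(z-1)=-2[g(z)-\bar g]\qquad(z\in\Lambda_c)
\]
with $u(-c/2-1)=u(-c/2)=0$.
Then $u(c/2+1)=u(c/2)$, so that $u(Z_i')=u(Z_{i-1}'+\eps_i)$.
We may take $U_i=u(Z_i')$ and $H_i=H^g(Z_i')$, where $H^g(z)=[u(z+1)-u(z-1)]/2$.
For $g=f$ we have $\bar f=0$ and $H^f(z)=(\ell^2-1-4z^2)/(2\ell)$, whose average is $(\ell^2-1)/(3\ell)$.

For deterministic weights $\omega_i$, let $\|\omega\|=\max_i|\omega_i|+\sum_i|\omega_{i+1}-\omega_i|$.
In \eqref{poisson}, sum the last term by parts and use the orthogonality of martingale differences.
This yields
\begin{equation}\label{avg1}
\E\Big|\sum_i\omega_iE_{i-1}-\sum_i\omega_i\eta_iH_{i-1}\Big|\le C\|\omega\|\ell\sqrt N,
\end{equation}
and hence
\begin{equation}\label{avg2}
\E\Big|\sum_i\omega_iE_{i-1}\Big|\le C\|\omega\|\ell(aN+\sqrt N)=o(\|\omega\|N).
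\end{equation}
Since $\|\eta\|\le Ca$, the first bound in \eqref{avg2} shows that $\sum_i[d_{i-1}+f(Z_{i-1}')]\eta_i$ has $L^1$ norm at most $C\sqrt N$.
The same is true of the martingale with $\eps_i-\eta_i$ in place of $\eta_i$.
Now \eqref{Rid} gives \eqref{Rbound}.

Take $c=c_*$.
The martingale $\sum_if(Z_{i-1}')(\eps_i-\eta_i)$ has bounded increments.
Its conditional variance is $N/3+o_{\PP}(N)$, by \eqref{avg2} with $g=f^2$ and $\omega_i=1$.
By the martingale central limit theorem, it is asymptotically normal with mean $0$ and variance $N/3$.
For the drift, apply \eqref{avg1} with $\omega=\eta$, and then \eqref{avg2} with $\omega_i=\eta_i^2$ and $g=H^f/\ell$.
We get
\[
\sum_i\eta_if(Z_{i-1}')=\sum_i\eta_i^2H^f(Z_{i-1}')+o_{\PP}(\sqrt N)=\frac\ell3\sum_i\eta_i^2+o_{\PP}(\sqrt N).
\]
These estimates are uniform in $X_1,\ldots,X_N$.
By the law of large numbers, $\ell\sum_i\eta_i^2/\sqrt N\to\int\psi^2$ in probability.
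The limit now follows from \eqref{Tid}, because $L(c_*)-\mu_{q,N}=T(c_*)-N/\ell$.

(II) Under (C$_0$), the conditional mean of $\eps_i$ given the past is $-S_{i-1}/(N-i+1)$, and $\E|S_{i-1}|\le\sqrt{N-i+1}$.
Hence every adapted sequence with $|H_i|\le2$ satisfies
\begin{equation}\label{tail}
\E\Big|\sum_{i>k}H_{i-1}\eps_i\Big|\le C\sqrt{N-k}.
\end{equation}
With $k=0$, this and \eqref{Rid} give \eqref{Rbound}.

Take $c=c_*$, fix $\theta\in(0,1)$, and put $k=\lfloor(1-\theta)N\rfloor$ and $M_k=\sum_{i\le k}f(Z_{i-1}')\eps_i$.
Under (U), \eqref{avg2} with $\omega_i=\1\{i\le k\}$ gives $\sum_{i\le k}f(Z_{i-1}')=o_{\PP}(N)$ and $\sum_{i\le k}f(Z_{i-1}')^2=k/3+o_{\PP}(N)$.
So $(M_k,S_k)/\sqrt N$ converges under (U) to a pair of independent centered normal variables, the first with variance $(1-\theta)/3$.
By the local limit theorem, the law of the first $k$ letters under (C$_0$) has density $\theta^{-1/2}e^{-S_k^2/(2\theta N)}+o(1)$ with respect to their law under (U), with a uniform error.
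Therefore $M_k/\sqrt N$ has the same limit under (C$_0$).
We finish by using \eqref{tail} and \eqref{Tid} and letting $\theta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{clt}]
By Lemma~\ref{TR}, it suffices to show that $L(c_*)-V_q(\eps)=o_{\PP}(\sqrt N)$.
Put $L_0(c)=N/(c+1)+qc$.
The increments of $L$ and $L_0$ from $c$ to $c+1$ are $q-R(c)$ and $q-N/(\ell(\ell+1))$, respectively.

Fix $\theta\in(0,1/4)$ and put $m=\lfloor\theta c_*\rfloor$.
At $c=c_*\pm m$, the increment of $L_0$ is asymptotic to $q[1-(1\pm\theta)^{-2}]$.
By \eqref{Rbound}, the increments of $L$ at these two points have the same signs as those of $L_0$, with probability tending to one.
On this event the convex function $L$ attains its minimum $V_q(\eps)$ within distance $m$ of $c_*$.
Since $c_*$ minimizes $L_0$, it follows that
\[
0\le L(c_*)-V_q(\eps)\le\sum_{|c-c_*|\le m}\left|R(c)-\frac N{(c+1)(c+2)}\right|.
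\]
By \eqref{Rbound}, the expectation of the last sum is at most $C(2m+1)\sqrt q$.
This is at most $C\theta\sqrt N$ for large $N$, with $C$ independent of $\theta$.
Letting $\theta\downarrow0$ completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{And} Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} \textbf{6} 170--176.
\bibitem{BPY} Biane, P., Pitman, J. and Yor, M. (2001). Probability laws related to the Jacobi theta and Riemann zeta functions, and Brownian excursions. \emph{Bull. Amer. Math. Soc.} \textbf{38} 435--465.
\bibitem{BFOS} Breiman, L., Friedman, J. H., Olshen, R. A. and Stone, C. J. (1984). \emph{Classification and Regression Trees}. Wadsworth.
\bibitem{DK} Davies, P. L. and Kovac, A. (2004). Densities, spectral densities and modality. \emph{Ann. Statist.} \textbf{32} 1093--1136.
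\bibitem{DKN} Diakonikolas, I., Kane, D. M. and Nikishkin, V. (2015). Optimal algorithms and lower bounds for testing closeness of structured distributions. arXiv:1508.05538.
\bibitem{DJK} Dimitrova, D. S., Jia, Y. and Kaishev, V. K. (2026). Efficient exact calculation of p-values of the two-sample Kolmogorov--Smirnov and Kuiper tests. \emph{J. Stat. Comput. Simul.} doi:10.1080/00949655.2026.2721410.
\bibitem{GK} Gnedenko, B. V. and Korolyuk, V. S. (1951). On the maximum discrepancy between two empirical distributions. \emph{Dokl. Akad. Nauk SSSR} \textbf{80} 525--528.
\bibitem{JN} Johno, H. and Nakamoto, K. (2021). Decision tree-based estimation of the overlap of two probability distributions. arXiv:2103.02922.
\bibitem{KJN1} Komaba, A., Johno, H. and Nakamoto, K. (2023). A novel statistical approach for two-sample testing based on the overlap coefficient. \emph{J. Math. Sci. Univ. Tokyo} \textbf{30} 205--240.
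\bibitem{KJN2} Komaba, A., Johno, H. and Nakamoto, K. (2026). Extension of the one-sample Kolmogorov--Smirnov test. \emph{J. Math. Sci. Univ. Tokyo} \textbf{33} 127--160.
\bibitem{Kuiper} Kuiper, N. H. (1960). Tests concerning random points on a circle. \emph{Nederl. Akad. Wetensch. Proc. Ser. A} \textbf{63} 38--47.
\bibitem{KTT} Kuniba, A., Takagi, T. and Takenouchi, A. (2006). Bethe ansatz and inverse scattering transform in a periodic box-ball system. \emph{Nuclear Phys. B} \textbf{747} 354--397.
\bibitem{LLP} Levine, L., Lyu, H. and Pike, J. (2017). Double jump phase transition in a soliton cellular automaton. arXiv:1706.05621.
\bibitem{LM} {\L}ochowski, R. M. and Mi{\l}o\'s, P. (2011). On truncated variation, upward truncated variation and downward truncated variation for diffusions. arXiv:1109.0043.
\bibitem{NP} Neveu, J. and Pitman, J. (1989). Renewal property of the extrema and tree property of the excursion of a one-dimensional Brownian motion. \emph{S\'eminaire de Probabilit\'es XXIII} 239--247.
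\bibitem{Perez} Perez, D. (2021). $\zeta$-functions and the topology of superlevel sets of stochastic processes. arXiv:2110.10982.
\bibitem{RY} Revuz, D. and Yor, M. (1999). \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer.
\bibitem{VW} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\bibitem{YYT} Yoshihara, D., Yura, F. and Tokihiro, T. (2003). Fundamental cycle of a periodic box-ball system. \emph{J. Phys. A} \textbf{36} 99--121.
\end{thebibliography}
\end{document}
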